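# Learning from Unsorted Examples: How Much Gradual Sampling Can Gain over Random Sampling on Smooth PL Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum tells the learner which examples are easy. Qing et al. support their Gradual Sampling strategy by comparing two upper bounds for SGD, which leaves open whether a better learner needs this information. We answer this question in their model: a smooth Polyak–Łojasiewicz (PL) risk that mixes easy examples of bounded gradient variance with hard examples whose variance grows with the gradient. We assume that at most a quarter of the examples are hard and that the target error lies above the bias of the easy ones. The learner sees each fresh example only through its gradients at $K$ points chosen beforehand. For every $K$, we determine the dimension-free sample complexity up to logarithmic factors, outside a logarithmic window of noise levels. Below the window, difficulty labels save only logarithmic factors. Above it, with $K=1$, no unlabelled learner improves on minibatch SGD by more than such factors, and the curriculum can win by a polynomial factor. A second evaluation of each example can remove that polynomial advantage. The matching algorithm learns example weights from gradients at past checkpoints.

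## 1. Introduction

The HiCo framework of Qing et al. [1] trains on nearby video clips first and widens the sampling window later. Their analysis treats the data as a mixture of easy examples and a fraction $p$ of hard ones. The risk $\mathcal L$ is $L$-smooth and $\mu$-PL, with condition number $\kappa=L/\mu$. Easy gradients have variance at most $\sigma^2$ and bias at most $p\hat\Delta$. Mixture gradients are unbiased, but their variance can reach $\frac h2\|\nabla\mathcal L\|^2+\sigma^2$ for a large $h$.

Their theorem gives Gradual Sampling (GS) an excess risk of order $\kappa\sigma^2\log n/(\mu n)+p^2\hat\Delta^2/\mu$ from $n$ easy examples. Random Sampling (RS) receives a weaker guarantee, which degrades with $h$. However, a weak upper bound for one algorithm does not show that random samples are less useful. A better learner might discard outliers, or learn for itself which examples to trust.

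This paper compares GS with the *best* learner on randomly sampled, unlabelled examples. For a target error $\epsilon$, put

$$V=\frac{\sigma^2}{\mu\epsilon},\qquad D=pV .$$

A useful easy gradient needs a batch of about $V$ examples, so $D$ counts the hard examples in a random batch of that size. Table 1 gives the answer.

| Sampling | Evaluations per example | Examples necessary and sufficient |
|---|---|---|
| GS | any $K$ | $\kappa V$ |
| RS | $K=1$ | $\kappa V+\kappa h$ |
| RS | $K=2$ | $\kappa V+\min\{\kappa h,\ \kappa VD^3+hD^2\}$ |
| RS | $K>D$ | $\kappa V+\min\{\kappa h,\ hD\}$ |

*Table 1. Rates up to logarithmic factors, for $p\le1/4$, $D$ at least logarithmic, and $\epsilon$ above the bias floor. Theorem 2 gives the exact conditions and covers every $K$.*

The lower bounds need a new way of hiding information. Standard constructions conceal the next descent direction until a rare example arrives. Here easy examples are common and must point in that direction on average. We therefore let hard examples imitate them, so that any $K$ gradients of one example look almost sign-symmetric. The upper bounds come from Checkpoint Reweighting, which exploits the fact that the same examples are easy at every parameter value.

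## 2. Related Works

**Curriculum learning.** Statistical analyses of curricula [2] study how to choose among sources whose identities are visible [3, 4]. Self-paced learning [5], learned reweighting [6] and checkpoint-based difficulty scores [7] infer the usefulness of examples during training. Our results quantify what such inference can achieve in the model of [1].

**Robust optimization.** Treating hard examples as corruptions leads to robust gradient methods [8, 9]. Guarantees of this kind retain a term of order $p\sigma^2/\mu$, as in the bounds of Scaman et al. [10], which also cover PL risks. This is the regime $D\lesssim1$, where our upper bound uses standard tools. Our contribution concerns $D\gg1$. There, unbiasedness of the mixture provides an expensive check, which plays a role similar to the trusted data of semi-verified learning [11]. We use the metric median of Nemirovski and Yudin as presented in [12]. We also adapt perceptron potentials, logarithmic potentials and random label queries from online learning [13].

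**Oracle lower bounds.** Our hard function is a chain in the style of Carmon et al. [14]. The $K$-point oracle and the rare informative example are due to Arjevani et al. [15]. For PL objectives, Yue et al. [16] settled the deterministic complexity. The closest lower bound is that of Ou and Wang [17], which includes the term $\Omega(\kappa V)$ for one oracle of bounded variance. The terms involving $h$, and their dependence on $p$ and $K$, are what we add. Product gates that keep the noise a true gradient also appear in [18]. Our cancellation on square numbers follows the idea of the dual polynomial for OR [19].

## 3. Checkpoint Reweighting

The method runs $w_{t+1}=w_t-\hat g_t/L$ with a reweighted gradient estimate $\hat g_t$. It has three parts: a filter that controls variance, a correction that removes bias, and occasional audits that train the correction. Parameter values are given in Appendix A.2.1.

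At the current point $w$, we first compute a median $\bar g$ of a few single gradients. For an example $\xi$, let

$$Y(\xi)=\operatorname{clip}\!\Big(\frac{\nabla\ell(w;\xi)-\bar g}{R}\Big),\qquad y(\xi)=\|Y(\xi)\|^2,\tag{1}$$

where clip is projection onto the unit ball.

The learner has $U$ memory slots, split into $J$ equal groups, and we write $\rho=J/U$. A filled slot $i$ holds a past point, its median, and a vector $v_i$ with $\|v_i\|\le1$. It defines functions $Y_i,y_i$ by (1). For an empty slot these functions are zero.

### 3.1. Outlier Filtering

For each fresh example, draw a uniform slot $I_r$ from every group $r$, and set

$$\omega=\Big(1+\sum_{r=1}^J y_{I_r}(\xi)\Big)^{-1}.$$

Examples that were extreme at past checkpoints receive small weight. We estimate $s=\mathrm E[\omega y]$ at the current point. While the estimate exceeds a threshold $\bar s/2$, we store $(w,\bar g,0)$ in an empty slot and estimate again.

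### 3.2. Bias Correction

The filter also suppresses informative easy examples, and it misses hard examples of ordinary size. We compensate with the weight

$$f(\xi)=1-a\sum_i\langle v_i,Y_i(\xi)\rangle .$$

With a second, independent draw of slots $I'_r$, an unbiased estimate of $f(\xi)$ is

$$\tilde f=1-\frac a\rho\sum_{r=1}^J\langle v_{I'_r},Y_{I'_r}(\xi)\rangle .$$

The gradient estimate is

$$\hat g=\bar g+R\cdot\operatorname{MoM}_n(\omega\tilde fY),$$

where $\operatorname{MoM}_n$ is a median of means with batch size $n$. Each example is evaluated at no more than $2J+1$ points. For $K=2$ we take $J=1$, set $\omega\equiv1$ and skip the filtering step.

### 3.3. Random Auditing

With probability $U/\kappa$, we compute an accurate gradient $G$ from a large unweighted sample. Let $e=\|\hat g-G\|$ and $\gamma=\sqrt{\mu\epsilon}/12$. The round is a *mistake* if

$$e>\|G\|/8+\gamma .$$

After an audited mistake, we store $k=\lfloor e/\gamma\rfloor$ copies of $(w,\bar g,v)$, where $v=(\hat g-G)/e$.

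**Theoretical analysis.** The indicator of the easy group is a single weight function that works at every $w$. This bounds the total squared size of audited mistakes independently of $\kappa$. The resulting rate is optimal, as summarized below. The formal statement and proof are in the Appendix.

**Theorem 1 (Informal).** *Assume the model of [1], with $p\le1/4$ and $\epsilon$ above the bias floor. Up to logarithmic factors, GS needs $\kappa(1+V)$ examples, and so does RS if $D$ is below a small constant. If $D$ is at least logarithmic, RS with $K$ preselected evaluations per example has complexity*

$$\mathcal R_K=\kappa V+\min\{\kappa h,\ \kappa V\lambda^3+hD\lambda\},\qquad \lambda=1+\frac D{K-1},\tag{2}$$

*where $\lambda=\infty$ for $K=1$.*

## 4. Comparisons

Throughout this section we work under the conditions of Theorem 2 and ignore logarithmic factors.

**Largest gain of Gradual Sampling.** For large $D$, the ratio between the RS and GS complexities is

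$$1+\min\{ph/D,\ \lambda^3+ph\lambda/\kappa\}.$$

Its maximum over the noise level is $1+ph$ for $K=1$. For $K\ge2$, balancing each summand against $ph/D$ gives

$$1+\Big(\frac{ph}K\Big)^{3/4}+\frac{ph}{\sqrt{\kappa K}}+\frac{ph}\kappa .$$

Thus the comparison in [1] can be strengthened to a separation of this size against all $K$-point learners, and no further.

**Effect of a second evaluation.** Take $p=1/4$, $h=\kappa$, and $V$ a large multiple of $\log\kappa$. GS needs $\kappa$ examples, and every one-point RS learner needs $\kappa^2$. Two-point RS needs only $\kappa$. In this case the saving also holds when gradient evaluations are counted.

## 5. Discussions

**Limitations.** The bounds do not match when $D$ lies between a constant and a logarithm. We do not treat $p>1/4$ or errors below the bias floor. The lower bounds are worst-case over the dimension. They do not cover learners that see loss values or revisit one example adaptively. The algorithm uses the problem parameters, and we make no empirical claim about video training.

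**Conclusion.** Within these restrictions, we have determined the value of difficulty labels in the model of [1] up to logarithmic factors. It is largest when each example is evaluated once. A learner that compares gradients across checkpoints can recover part or all of it, with the trade-off given by (2).

# Appendix

## A. Theoretical Analysis of Sampling without Difficulty Labels

We fix the model, state the theorem, and then prove its two parts in order.

### A.1. Preliminary

Examples follow $\mathcal D=(1-p)\mathcal D_s+p\mathcal D_l$. Write $\mathrm E$ and $\mathrm E_s$ for expectation under $\mathcal D$ and under the easy law $\mathcal D_s$, including any auxiliary randomness. Let $\mathcal F_s,\mathcal F_l$ be the two group risks and $\mathcal L=(1-p)\mathcal F_s+p\mathcal F_l$. Mean gradients equal the gradients of the corresponding risks, and $\mathcal L(0)-\mathcal L_*\le\Delta_0$. The five assumptions of [1] are required to hold at every $w$.

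1. **PL condition:** $\|\nabla\mathcal L(w)\|^2\ge2\mu(\mathcal L(w)-\mathcal L_*)$.
2. **Smoothness:** $\nabla\mathcal L$ is $L$-Lipschitz.
3. **Similarity:** $\|\nabla\mathcal F_s(w)-\nabla\mathcal F_l(w)\|\le\hat\Delta$.
4. **Easy variance:** $\mathrm E_s\|\nabla\ell(w;\xi)-\nabla\mathcal F_s(w)\|^2\le\sigma^2$.
5. **Weak growth:** $\mathrm E\|\nabla\ell(w;\xi)-\nabla\mathcal L(w)\|^2\le\frac h2\|\nabla\mathcal L(w)\|^2+\sigma^2$.

In [1], Assumption 5 concerns an unbiased stochastic gradient of $\mathcal L$. We take this to be the gradient of one draw from the mixture, which is what RS provides.

In each round, a *$K$-point learner* chooses $K$ points based on the past and receives the gradients of one fresh example at those points. Under RS the example comes from $\mathcal D$ and its group is hidden. Under GS the learner chooses the group. Learners may be randomized and know all the numerical parameters.

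Let $N_K^{\rm rs}$ and $N_K^{\rm gs}$ be the least numbers of examples that guarantee $\mathcal L(\hat w)-\mathcal L_*\le\epsilon$ with probability $2/3$, for every instance in every dimension. The letters $c,C$ denote absolute constants. Tildes hide powers of $\log(\kappa Kh(1+V)\Delta_0/\epsilon)$.

### A.2. Theoretical Analysis

**Theorem 2 (Formal Version of Theorem 1).** *There are constants $c,C>0$ with the following property. Let $0<p\le1/4$, $\sigma>0$, $h\ge1$, $K\ge1$, $\kappa\ge C$, and let $\epsilon>0$ satisfy $Cp^2\hat\Delta^2/\mu\le\epsilon\le\Delta_0/7$. Under Assumptions 1–5:*

*(1) $N_K^{\rm gs}=\tilde O(\kappa(1+V))$. The same bound holds for $N_K^{\rm rs}$ if $D<c$. If $D\ge c$, then $N_K^{\rm rs}=\tilde O(\mathcal R_K)$.*

*(2) Both complexities are $\Omega(\kappa(1+V))$. If $D\ge C\log(\kappa Kh(1+V))$, then $N_K^{\rm rs}=\tilde\Omega(\mathcal R_K)$. These lower bounds hold even on instances with $\mathcal F_s=\mathcal F_l$.*

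#### A.2.1. Proof of Theorem 2 (1)

Set

$$\gamma=\frac{\sqrt{\mu\epsilon}}{12},\qquad R=\frac{82\sigma^2}\gamma,\qquad q=\frac\gamma R=\Theta(1/V),\qquad T=\lceil2\kappa\log(3\Delta_0/\epsilon)\rceil .$$

The condition on $\epsilon$ gives $\|\nabla\mathcal F_s-\nabla\mathcal L\|\le p\hat\Delta\le\gamma/8$.

**Descent.** Suppose that the estimates satisfy

$$\|\hat g_t-\nabla\mathcal L(w_t)\|\le\tfrac14\|\nabla\mathcal L(w_t)\|+4\gamma+\bar e_t,\qquad \sum_{t<T}\bar e_t^2\le32\kappa\gamma^2.\tag{A1}$$

By smoothness, one step changes $\mathcal L$ by at most $(\|\hat g_t-\nabla\mathcal L(w_t)\|^2-\|\nabla\mathcal L(w_t)\|^2)/(2L)$. The PL condition then gives

$$\mathcal L(w_{t+1})-\mathcal L_*\le\Big(1-\frac1{2\kappa}\Big)(\mathcal L(w_t)-\mathcal L_*)+\frac{24\gamma^2+\frac32\bar e_t^2}L .$$

After $T$ steps, the initial gap, the $\gamma$ terms and the $\bar e_t$ terms each contribute at most $\epsilon/3$. So it suffices to prove (A1).

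**Medians.** Among $b$ i.i.d. vectors, select one that minimizes the radius of a ball around it containing more than half of them. Suppose each vector is within $r$ of a fixed point $z$ with probability at least $2/3$. By Hoeffding's inequality, a majority are within $r$ of $z$, except with probability $e^{-b/18}$. The selected ball then has radius at most $2r$ and contains a member of that majority, so its center is within $3r$ of $z$.

By Chebyshev's inequality, $\operatorname{MoM}_n$ therefore has error at most $6\sqrt{\text{variance}/n}$. We will use $O(T)$ estimates in total. With $b=O(\log T)$, they all meet their bounds with probability at least $15/16$. We call this the *good event*. The learner aborts if it exceeds its memory or sample budget.

A single mixture gradient is within $3\sigma$ of $\nabla\mathcal F_s(w)$ with probability at least $\frac34\cdot\frac89=\frac23$. Hence $\|\bar g-\nabla\mathcal F_s(w)\|\le9\sigma$, and $\mathrm E_s\|\nabla\ell-\bar g\|^2\le82\sigma^2$. Since $(x-R)_+\le x^2/(4R)$, every current or stored point satisfies

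$$\mathrm E_sy\le q,\qquad \|\bar g+R\,\mathrm E_sY-\nabla\mathcal F_s(w)\|\le\gamma/4.\tag{A2}$$

An audit is a median of means of raw gradients with batch size $O(h+V)$, chosen so that

$$\|G-\nabla\mathcal L(w)\|\le(\|\nabla\mathcal L(w)\|+\gamma)/64.\tag{A3}$$

**Three simple cases.** Each of the following gives (A1) with $\bar e_t=0$ and $K=1$.

- Under GS, use a median of means of easy gradients with batch size $O(1+V)$.
- Under RS, take $\hat g=G$ at every step. This costs $\tilde O(\kappa(h+V))$.
- Under RS with $p<q$, which is the case $D<c$, take $\hat g=\bar g+R\operatorname{MoM}_n(Y)$ with $n=\lceil72/q\rceil$. Here $R\|\mathrm EY-\mathrm E_sY\|\le2pR\le2\gamma$. Also $\mathrm Ey\le2q$, so the sampling error is at most $\gamma$. By (A2), the total error is at most $4\gamma$.

**Parameters.** From now on $p\ge q$ and $K\ge2$. Put

$$J=\max\big\{1,\min\{\lfloor (K-1)/2\rfloor,\lfloor p/q\rfloor\}\big\},\qquad \bar s=\frac{24p(1+\log(1+J))}J,\qquad a=\frac q{4\bar s}.$$

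Let $U$ be the least multiple of $J$ that is at least $144p\bar s/q^2$, and let $n=\lceil5000(a/\rho)^2\bar s/q^2\rceil$. Since $1\le p/(qJ)=O(\lambda)$, we have

$$\bar s\ge q,\qquad 1\le a/\rho=O(\lambda),\qquad U=\tilde O(D\lambda),\qquad n=\tilde O(V\lambda^3).$$

If $U>\kappa$, the second simple case already gives $\tilde O(\mathcal R_K)$. So assume $U\le\kappa$.

Each filter test averages $O(\log T/\bar s)+1$ values of $\omega y\in[0,1]$. By Chernoff's inequality, we may include two further properties in the good event: insertions occur only when $s>\bar s/4$, and the loop stops only when $s\le\bar s$. For $K=2$, we have $s\le p+q\le\bar s$ without any test.

**Lemma 1.** *Let $K\ge3$ and $W=\mathrm E[\omega^2f^2y]$.*

*(a) Adding the current point to the filter lowers $\omega$ pointwise. It raises $\mathrm E\log(1/\omega)$ by at least $\rho s/2$. For every function $\psi(\xi)\ge0$, it lowers $\mathrm E[\omega\psi]$ by at least $\frac\rho2\mathrm E[\omega^2y\psi]$.*

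*(b) $\mathrm E\|\omega\tilde fY\|^2\le W+4(a/\rho)^2s$.*

*For $K=2$, part (b) holds with $W$ replaced by $0$.*

*Proof.* (a) Let the new slot lie in group $r$, and let $\omega_{-r}\ge\omega$ be the filter with that group omitted. The slot is drawn with probability $\rho$, independently of $\xi$ and $\omega_{-r}$. When it is drawn, the filter changes from $\omega_{-r}$ to $\omega_{-r}/(1+\omega_{-r}y)$. Both bounds follow because $x/(1+x)\ge x/2$ and $\log(1+x)\ge x/2$ on $[0,1]$.

(b) Independence across groups gives

$$\mathrm E[\tilde f^2\mid\xi]\le f^2+(a/\rho)^2\sum_r\mathrm E[y_{I'_r}\mid\xi].$$

Exchanging $I_r$ and $I'_r$ preserves the joint law and changes $\omega$ by a factor of at most $2$. Thus

$$\sum_r\mathrm E[\omega^2y_{I'_r}\mid\xi]\le4\,\mathrm E\Big[\omega^2\sum_ry_{I_r}\Bigm|\xi\Big]\le4\,\mathrm E[\omega\mid\xi].$$

Since $\omega$ and $\tilde f$ are independent given $\xi$, multiplying by $y$ and averaging proves (b). For $K=2$, use $|\tilde f|\le1+a/\rho\le2a/\rho$. ∎

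**Lemma 2.** *As long as all estimates meet their bounds, the memory does not overflow, and the audited mistakes satisfy $\sum e^2\le2\gamma^2U$.*

*Proof.* We show by induction that filtering and correction each use at most $U/3$ slots. In particular, a free slot exists before every operation.

By (A2) and $Jq\le p$,

$$\mathrm E\log(1/\omega)\le p\log(1+J)+Jq\le J\bar s/24 .$$

Each filtering insertion raises the left side by at least $\rho\bar s/8$, and no operation lowers it. Hence there are at most $U/3$ such insertions.

For the corrections, consider the potential

$$\Phi=\mathrm E[\omega f^2]-2\,\mathrm E_sf .$$

Initially $\Phi=-1$, and filtering cannot increase it. For any $f$, minimizing $(1-p)\omega f^2-2f$ pointwise gives

$$\Phi\ge-\frac{\mathrm E_s[1/\omega]}{1-p}\ge-\frac{1+p}{1-p}\ge-1-3p.\tag{A4}$$

Consider an audited mistake. Inequality (A3) implies $\|G-\nabla\mathcal L\|\le(\|G\|+\gamma)/63$, and therefore $\|G-\nabla\mathcal F_s\|\le e/4$. Let $\eta$ be the norm of the error of $\operatorname{MoM}_n(\omega\tilde fY)$. Using (A2) and $e\ge k\gamma=kRq$, we get

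$$\langle v,\ \mathrm E[\omega fY]-\mathrm E_sY\rangle\ge kq/2-\eta .$$

First replace $f$ by $f'=f-ka\langle v,Y\rangle$, keeping $\omega$ fixed. Since $a\bar s=q/4$, the change in $\Phi$ is at most

$$-k^2aq+2ka\eta+k^2a^2\bar s\le-\frac{k^2aq}2+\frac{4a\eta^2}q .$$

Lemma 1(b) and the choice of $n$ bound the last term:

$$\frac{4a\eta^2}q\le\frac{144a}{qn}\big(W+4(a/\rho)^2\bar s\big)\le\frac{\rho W}4+\frac{aq}8 .$$

Next add one copy of the point to the filter. Since $f'^2\ge f^2/2-k^2a^2$, Lemma 1(a) shows that this changes $\Phi$ by at most $-\rho W/4+k^2aq/8$. For $K=2$ this step is omitted and $W=0$.

In total, $\Phi$ falls by at least $k^2aq/4$. By (A4), the mistakes so far, including this one, satisfy

$$\sum k^2\le\frac{12p}{aq}\le\frac U3 .$$

So all $k$ copies fit, and adding the remaining ones to the filter only lowers $\Phi$. Finally, $e\le2k\gamma$ gives the claimed bound. ∎

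**Completion.** For the analysis, generate $G_t$ in every round, whether or not it is audited. Let $\bar e_t=e_t$ if round $t$ is a mistake and all estimates through round $t$ meet their bounds. Otherwise let $\bar e_t=0$. On the good event, (A3) and the definition of a mistake give the first inequality in (A1).

The audit coin of round $t$ is independent of $\bar e_t$. Lemma 2 therefore yields

$$\frac U\kappa\,\mathrm E\sum_t\bar e_t^2\le2\gamma^2U .$$

By Markov's inequality, the second inequality in (A1) fails with probability at most $1/16$. The number of audits exceeds $16UT/\kappa$ with probability at most $1/16$. The learner thus succeeds with probability at least $13/16$, using

$$\tilde O\big(\kappa n+U(h+V)\big)=\tilde O(\kappa V\lambda^3+hD\lambda)$$

examples. Choosing the cheaper of this method and the second simple case proves part (1). ∎

#### A.2.2. Proof of Theorem 2 (2)

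We build a chain of $M$ *locks*, each with a secret code. Examples carry noisy *votes* for the codes. We first show that a learner is slow whenever votes leak little, and then construct votes that leak little. Symbols local to A.2.1 are reused with new meanings.

**The chain.** Let $j=\lceil C\log(\kappa Kh(1+V))\rceil$ for a sufficiently large constant. Draw independent uniform codes $\theta_m\in\{\pm1\}^j$ for $m\le M$, and put $u_m=\theta_m/\sqrt j$. Fix three smooth monotone functions:

- $\varrho(t)=t$ on $[0,2]$, $\varrho=3$ on $[4,\infty)$, and $0\le\varrho'\le1$;
- $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[3/8,\infty)$;
- $\Psi=0$ on $(-\infty,3/8]$ and $\Psi=1$ on $[1/2,\infty)$.

Let $\varphi(x)=\varrho(\|x\|)x/\|x\|$, with $\varphi(0)=0$. For $x\in(\mathbb R^j)^M$, put $z_m=\langle\varphi(x_m),u_m\rangle$ and $z_0=1$. Define

$$F(x)=\sum_{m=1}^M\Big[\tfrac12\|x_m\|^2-\Psi(z_{m-1})(3+z_m)\Big].$$

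We say that $x$ *hits* lock $m$ if $z_m>1/4$.

**Lemma 3.** *Let $M\ge10$. There is an absolute constant $C_1$ such that $F$ is $C_1$-smooth and $1/(C_1M)$-PL. Also $F(0)-F_*\le3.5M$. If some $z_m<1/2$, then $\|\nabla F(x)\|\ge1/2$. If $x$ hits no lock beyond $M/2$, then $F(x)-F_*\ge M$.*

*Proof.* The Hessian is block tridiagonal, with blocks bounded independently of $j$. This gives smoothness.

Since $-3\le z_m\le\|x_m\|$, each summand is at least $-3.5$, with equality at $x=u$. So $F_*=-3.5M$, while $F(0)=-3$. If lock $m<M$ is not hit, summand $m+1$ is nonnegative. The last claim follows from $3.5(M/2-1)\ge M$.

The gradient in block $m$ is

$$\nabla_mF=x_m-\alpha_m\varphi'(x_m)u_m,\qquad \alpha_m=\Psi(z_{m-1})+\Psi'(z_m)(3+z_{m+1})\in[0,C],$$

where the second term is absent for $m=M$. With $t=\|x_m\|$, the Jacobian $\varphi'(x_m)$ has radial eigenvalue $\varrho'(t)$ and tangential eigenvalue $\varrho(t)/t$.

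Let $m$ be the first index with $z_m<1/2$, so that $\alpha_m\ge1$. If $t\le2$, then $\langle\nabla_mF,u_m\rangle\le-1/2$. If $t>2$, the angle $\vartheta$ between $x_m$ and $u_m$ has $\cos\vartheta<1/4$. When $\cos\vartheta\le0$ or $\alpha_m\le t$, the radial component of $\nabla_mF$ is at least $3t/4$. Otherwise its tangential component has norm $\alpha_m\varrho(t)\sin\vartheta/t\ge1$.

Thus $\|\nabla F\|\ge1/2$ whenever such an $m$ exists. Every block satisfies $\|x_k-u_k\|\le\|\nabla_kF\|+C$, so in this case $\|x-u\|^2\le CM\|\nabla F\|^2$.

If no such $m$ exists, every $\alpha_m$ equals $1$. Then $\nabla_mF=x_m-u_m$ for $t\le2$, and $\|\nabla_mF\|\ge t-1\ge\|x_m-u_m\|/3$ for $t>2$. In both cases the PL inequality follows from $F-F_*\le C\|x-u\|^2$. ∎

**The losses.** An example carries votes $\hat u_1,\dots,\hat u_M\in\mathbb R^j$, with mean $u_1,\dots,u_M$ in each group. Its loss is

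$$\ell(x;\xi)=F(x)-\sum_m\Pi_m(x)\langle\varphi(x_m),\hat u_m-u_m\rangle,\qquad \Pi_m=\Psi(z_{m-1})\prod_{k\ge m}\chi(z_k).$$

Both group risks equal $F$.

If $\Pi_m(x)>0$, then $m-1$ is the last index with $z_{m-1}>3/8$. So at most one lock is *active* at any point. All other $\Pi_k$ vanish there together with their gradients, since they are smooth and nonnegative.

Because $1-\chi$ is nonnegative with bounded second derivative, $\chi'^2\le C(1-\chi)$. Also $\sum_k(1-\chi(z_k))\prod_{l\ne k}\chi(z_l)\le1$. Together these give $\|\nabla\Pi_m\|\le C$. Hence

$$\|\nabla\ell(x;\xi)-\nabla F(x)\|\le C\|\hat u_m-u_m\|\quad\text{if $m$ is active},\tag{A5}$$

and the noise is zero if no lock is active. When a lock is active, $z_M<3/8$, so $\|\nabla F\|\ge1/2$.

Now rescale each loss to $\alpha\ell(w/\tau;\xi)$, with $\alpha=2\epsilon/M$ and $\alpha/\tau^2=C_1M\mu$. For $10\le M\le\kappa/C_1^2$, the risk is $L$-smooth and $\mu$-PL, with initial gap at most $7\epsilon\le\Delta_0$. A successful output must hit a lock beyond $M/2$.

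Squared gradients are multiplied by $2C_1\mu\epsilon$. By (A5), Assumptions 4 and 5 therefore hold if, for every $m$,

$$\mathrm E_s\|\hat u_m-u_m\|^2\le cV,\qquad \mathrm E\|\hat u_m-u_m\|^2\le c\max\{h,V\}.\tag{A6}$$

For finitely supported measures, write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

**Lemma 4.** *Let $\delta\ge1/(1+h+V)$. Suppose that the following hold under the mixture, for every $m$:*

- *the law of $(\hat u_k)_{k\le m}$ depends only on $\theta_1,\dots,\theta_m$;*
- *for every $S\subseteq\{1,\dots,m\}$ with $|S|\le K$, changing $\theta_m$ changes the law of $(\hat u_k)_{k\in S}$ by at most $\delta$ in $H^2$.*

*Then every $K$-point RS learner that succeeds with probability $2/3$ for all codes uses $\Omega(M(1+1/\delta))$ examples.*

*Proof.* Let $n_0=1+\lfloor1/(400\delta)\rfloor$. Treat the output as one more query, repeated forever. We run the learner against a modified oracle that proceeds in phases.

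In phase $m$, the oracle uses the loss with $\Psi(z_k)$ replaced by $0$ and $\chi(z_k)$ replaced by $1$ for all $k\ge m$. The two terms containing $z_m$ then combine into

$$-\Psi(z_{m-1})\big(3+\langle\varphi(x_m),\hat u_m\rangle\big).$$

So an answer depends only on the query, the codes $\theta_1,\dots,\theta_{m-1}$, and the votes at a set $S$ of at most $K$ locks. The set $S$ is determined by the query and those codes.

The phase ends after $n_0$ answers. It ends *early* if one of its queries hits lock $m$, and that query is passed unanswered to the next phase.

By Hoeffding's inequality and $\|\varphi\|\le3$, a point independent of $\theta_k$ hits lock $k$ with probability at most $e^{-j/288}$. Our choice of $j$ ensures $M^2n_0Ke^{-j/288}\le1/100$. The modified oracle does not use $\theta_k$ before phase $k$. Hence, with probability at least $99/100$, no query hits a lock beyond its current phase. On this event the modified and true answers agree.

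Condition on the history before phase $m$ and on the earlier codes. Compare the phase with a reference run in which the votes are generated from a fixed code in place of $\theta_m$. The reference queries are independent of $\theta_m$, so they hit lock $m$ with probability at most $1/100$.

The first $n_0$ queries depend on only $n_0-1$ answers. For every history, the next answers in the two runs have Hellinger affinity at least $1-\delta/2$. The two runs therefore differ in total variation by at most $\sqrt{(n_0-1)\delta}\le1/20$. It follows that each phase ends early with probability at most $1/16$.

By Markov's inequality, with probability at least $7/8$ at most half of the first $\lfloor M/2\rfloor$ phases end early. These phases then contain at least $Mn_0/5$ answers. A learner using at most $Mn_0/10$ examples has its output answered within them. With probability at least $7/8-1/100$, that output hits no lock beyond $M/2$, and the learner fails. ∎

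**The term $\kappa(1+V)$.** Give both groups the same law: with probability $r=1/(1+cV)$ all votes are $u_m/r$, and otherwise all are zero. Then (A6) holds, and Lemma 4 applies with $\delta=2r$ and $M=\lfloor\kappa/C_1^2\rfloor$. The group is irrelevant here, so both complexities are $\Omega(\kappa(1+V))$.

This also proves the remaining claim when $h<V$. From now on, assume $h\ge V$ and that $D$ exceeds a large constant times $j$.

**Ballots.** Let $\nu_s$ and $\nu_l$ be exchangeable measures, each of mass at most $p/2$, on $\{0,1\}^M$ and $\{0,\pm1\}^M$ respectively. An entry $B_m=1$ is a truthful vote and $B_m=-1$ is a false one. Put

$$\nu=\nu_s+\nu_l,\qquad q=\nu_s(B_1=1),\qquad s=\nu(B_1\ne0).$$

The *leakage* of $\nu$ is the largest $H^2$ distance between a marginal of $\nu$ on at most $K$ coordinates and that marginal with the sign of one coordinate flipped.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Suppose that $10\le M\le\kappa/C_1^2$, that $\nu$ has leakage at most $\delta$, and that*

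$$q\ge\frac{C_0j}V,\qquad \frac s{q^2}\le\frac{2h}{C_0j},\qquad \Big|\int B_1\,d\nu\Big|\le q.\tag{A7}$$

*Then $N_K^{\rm rs}=\Omega(M\min\{h,1/\delta\})$.*

*Proof.* Let $A=(1-p)/q$. An example with ballot $B$ draws $i$ uniformly from $\{1,\dots,j\}$ and votes

$$\hat u_m=AB_m\sqrt j\,\theta_{m,i}\,\mathbf e_i .$$

The easy group has total mass $1-p$ and consists of $\nu_s$ and zero ballots. The hard group has total mass $p$ and consists of $\nu_l$, zero ballots, and a rare type of mass $r=C_0/h$. There is room for the rare type because $ph\ge D\ge2C_0$. It votes $\hat u_m=\zeta u_m/r$, where $\zeta=1-A\int B_1\,d\nu\in[0,2]$.

The easy mean and the mixture mean of $\hat u_m$ both equal $u_m$, so the hard mean does too. The second moments satisfy

$$\mathrm E_s\|\hat u_m\|^2\le j/q,\qquad \mathrm E\|\hat u_m\|^2\le js/q^2+4/r .$$

This gives (A6) when $C_0$ is large.

For each $i$, changing $\theta_m$ either leaves a ballot's vote at lock $m$ unchanged or flips its sign. The rare type contributes at most $2r$ to $H^2$. Lemma 4 now applies with $\delta+2r$. ∎

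We apply Lemma 5 to four ballot systems. When $s=2q$, the second condition in (A7) follows from the first, because $h\ge V$.

**(i) One evaluation.** Put mass $p/2$ on the all-ones ballot in $\nu_s$, and mass $p/2$ on its negative in $\nu_l$. Then $q=p/2$ and $s=2q$, so (A7) holds. For $K=1$ the leakage is zero. With $M=\lfloor\kappa/C_1^2\rfloor$, we obtain $N_1^{\rm rs}=\Omega(\kappa h)$. This finishes the case $K=1$.

Assume $K\ge2$ below, so that $\lambda=\Theta(1+D/K)$.

**(ii) One vote per example.** Put mass $p/(2M)$ on each standard basis vector in $\nu_s$, and on its negative in $\nu_l$. The leakage is zero for every $K$. With $M=\lfloor\min\{\kappa/C_1^2,D/(2C_0j)\}\rfloor$, condition (A7) holds, and

$$N_K^{\rm rs}=\tilde\Omega(h\min\{\kappa,D\}).\tag{A8}$$

**(iii) Masking correlations.** Let $Q_{a,\beta}$ be the product law whose coordinates equal $\pm1$ with probability $(a\pm\beta)/2$ and $0$ otherwise. Set

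$$\beta=\max\Big\{\frac{4C_0j}D,\ \Big(\frac{2C_0j}{phK^3}\Big)^{1/4}\Big\}.$$

Suppose first that $K\beta\le1/2$. Take $M=\lfloor\kappa/C_1^2\rfloor$ and

$$\nu_s=\tfrac p4Q_{\beta,\beta},\qquad \nu_l=\tfrac p4\big(Q_{\beta,-\beta}+Q_{1/(2K),0}\big).$$

Then $q=p\beta/4$, $s\le p/K$, and $\int B_1\,d\nu=0$. Also $s/q^2\le4/(pK^3\beta^4)$, so (A7) holds.

Consider a marginal on at most $K$ coordinates, and a pattern with $k$ nonzero entries that include the flipped coordinate. For $k=1$, flipping preserves its mass. For $k\ge2$, the mass changes only if the pattern or its flip has all signs equal, which allows at most four patterns per support. Each change is at most $p\beta^k/4$. The component $Q_{1/(2K),0}$ gives every such pattern mass at least $\frac p8(4K)^{-k}$.

There are at most $K^{k-1}/(k-1)!$ supports. Using $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(4\min\{x,x'\})$, the leakage is at most

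$$\frac p{2K}\sum_{k\ge2}\frac{(4K^2\beta^2)^k}{(k-1)!}\le14pK^3\beta^4 .$$

Since $D^4/(pK^3)=V(D/K)^3$, Lemma 5 gives

$$N_K^{\rm rs}=\tilde\Omega(\kappa\min\{h,V\lambda^3\}).\tag{A9}$$

If instead $K\beta>1/2$, then either $D/K<8C_0j$, or $h<32C_0jK/p\le4V$. In both cases (A9) follows from the bound $\Omega(\kappa V)$.

**(iv) Cancelling correlations.** It remains to prove

$$N_K^{\rm rs}=\tilde\Omega(h\min\{\kappa,D\lambda\}).\tag{A10}$$

Set $\beta=12C_0j^{3/2}/D$ and $a_*=1/(4Kj^2)$. If $j\beta>a_*$, then $\lambda=\tilde O(1)$ and (A8) suffices. If $h<V\lambda$, then (A9) suffices. So assume $j\beta\le a_*$ and $h\ge V\lambda$, and take

$$M=\big\lfloor\min\{\kappa/C_1^2,\ a_*/(j\beta)^2\}\big\rfloor\ge10 .$$

For integers $|t|\le j$, define

$$b_t=4^{-j}\binom{2j}{j+t},\qquad a_t=\beta+t^2a_*\le\frac1{2K}.$$

For $t\ne0$, let $\widetilde Q_t=\min\{Q_{a_t,\beta},2Q_{a_t,0}\}$ pointwise. The ballot measures are

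$$\nu_s=\frac p6\,b_0\,Q_{\beta,\beta},\qquad \nu_l=\frac p6\sum_{t\ne0}b_t\big(2Q_{a_t,0}+(-1)^t\widetilde Q_t\big).$$

Both are nonnegative and exchangeable, with mass at most $p/2$. Since $b_0\ge1/(2\sqrt j)$, we have $q\ge C_0j/V$. Since $s\le p/K$ and $h\ge V\lambda$, the second condition in (A7) also holds.

We first show that the truncation in $\widetilde Q_t$ removes little mass. The likelihood ratio of $Q_{a_t,\beta}$ to $Q_{a_t,0}$ is at most $\exp(\beta\sum_mB_m/a_t)$. Apply Markov's inequality to the $j$-th power of this bound, using $j\beta/a_t\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$. Under $Q_{a_t,\beta}$, the ratio exceeds $2$ with probability at most

$$2^{-j}\exp(2Mj^2\beta^2/a_*)\le e^22^{-j}.$$

So, up to an error of $O(2^{-j})$ in $\ell_1$ norm, $\nu$ is a sign-symmetric measure plus

$$\frac p6\sum_{|t|\le j}(-1)^tb_t\,Q_{a_t,\beta}.\tag{A11}$$

We next show that (A11) nearly vanishes on any $K$ coordinates. Write one coordinate of $Q_{a_t,\beta}$ as a point mass at zero plus a signed measure. That signed measure is affine in $t^2$ and has $\ell_1$ norm $2a_t\le1/K$.

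Expand the product over the chosen coordinates. A term with fewer than $j$ signed factors is a polynomial in $t$ of degree less than $2j$. The alternating binomial sum in (A11) is a finite difference of order $2j$, so it annihilates such terms. The remaining terms have total norm at most $\sum_{k\ge j}1/k!=O(2^{-j})$.

Thus every marginal of $\nu$ on at most $K$ coordinates is within $O(2^{-j})$ of a sign-symmetric measure. Since $H^2$ is bounded by the $\ell_1$ distance, the leakage is $O(2^{-j})\le1/h$. Likewise $|\int B_1\,d\nu|=O(2^{-j})\le q$. Finally, $a_*/(j\beta)^2=\Theta(D^2/(Kj^7))$, so Lemma 5 proves (A10).

Combining the bound $\Omega(\kappa V)$ with (A9) and (A10) gives $N_K^{\rm rs}=\tilde\Omega(\mathcal R_K)$, which completes the proof of part (2). ∎
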